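# Beyond Envelope Smoothness: A Short Convergence Proof for Flexible-Participation Federations

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Dong et al. (2025) states that the Flexible-Participation Federation (FPF) model, and its distance from the agents' own policies, converge at rate $\mathcal O(1/T)$ up to a constant residual. This paper gives a short, self-contained proof. The setting is the FPF aggregation iteration with a fixed egalitarian parameter, uniformly sampled participants, smooth objectives of bounded gradient diversity, and local solutions of mean-square error at most $\delta^2$. One application of strong convexity bounds the spread of the local optima by a constant. Each aggregation then moves the model toward a noisy estimate of their mean, and convexity of the squared norm finishes the proof. The argument recovers both published bounds under weaker parameter conditions.

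## Introduction

An agent in a mixed-motive game must weigh its own return against collective welfare and fairness. FPF (Dong et al. 2025) does this by pulling each agent's policy toward a shared utilitarian parameter and a shared egalitarian parameter. Only some agents report to the federation. Theorem 1 of that work, called the *FPF theorem* below, bounds the gradient at the shared model and the average distance between that model and the individual policies.

The established route to such a theorem is that of Dinh, Tran, and Nguyen (2020). It first shows that the federated objective has a Lipschitz gradient. It then bounds the diversity of the local gradients by a constant plus a multiple of the squared global gradient. Finally, it absorbs that multiple into the descent term. The last two steps force strong regularization and a small step size.

These steps can be avoided: *the agents' optima all lie near the optimum of their averaged problem, wherever the shared model may be.* The contributions are as follows.

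- We prove both parts of the FPF theorem from two elementary lemmas and the variance of a sample mean. The proof needs no Lipschitz constant for the federated gradient and no absorption step.
- The parameter conditions become $\lambda_u+\lambda_e>L$ and $\alpha\eta\lambda_u\le1$. The published constants follow by direct comparison.
- The same argument covers arbitrary participation, with a larger residual.

The results concern the aggregation iteration, with the egalitarian parameter fixed and the local error bounded in mean square. Appendix 4 shows that the theorem fails if the optional server-side training step is included without further assumptions. The separate consensus theorem of Dong et al. (2025) for local federations is not treated here.

## Related Work

**Moreau Envelopes in Federated Learning.** The closest work is pFedMe (Dinh, Tran, and Nguyen 2020). Its Lemma 2(b) bounds the diversity of the envelope gradients by
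$$\frac{8L^2}{\lambda^2-8L^2}\|\nabla F\|^2+\frac{2\lambda^2\sigma^2}{\lambda^2-8L^2},\qquad\lambda>2\sqrt2L.$$
These constants reappear in the FPF theorem with $\lambda_e+L$ in place of $L$. Toghani, Lee, and Uribe (2022) analyze an asynchronous variant. As we recall it, their analysis already contains a diversity bound free of $\|\nabla F\|$ when $\lambda$ is a sufficiently large multiple of $L$. Mishchenko, Hanzely, and Richtárik (2023) use envelope smoothness and, in the nonconvex case, assume a uniform diversity bound. Lemma 1 below derives such a bound, with the best constant, for all $\lambda_u+\lambda_e>L$.

**Proximal and Stochastic Methods.** The individual tools are standard. Using the previous proximal point as a test point for the envelope is the device of Davis and Drusvyatskiy (2019). Comparing minimizers through strong convexity is the usual stability argument (Bousquet and Elisseeff 2002), which Yuan and Li (2022) apply to FedProx. The separation of bias from variance follows the analysis of biased stochastic gradients (Ajalloeian and Stich 2020). The simplification here comes from the choice of comparison point in Lemma 1 and from combining these tools directly in parameter space.

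## Preliminary

### Problem Formulation

There are $N\ge2$ agents, with egoistic objectives $\mathcal J_i=\mathcal J_i^{\rm ego}:\mathbb R^d\to\mathbb R$. Write $\operatorname{avg}_i$ for $\frac1N\sum_{i=1}^N$. For vectors $x_1,\dots,x_N$ with mean $\bar x$, let $\operatorname{Var}(x)=\operatorname{avg}_i\|x_i-\bar x\|^2$. For every $y$,
$$\operatorname{avg}_i\|x_i-y\|^2=\operatorname{Var}(x)+\|\bar x-y\|^2.\tag{1}$$

Fix $\lambda_u>0$, $\lambda_e\ge0$ and the egalitarian parameter $\bar\omega$. Given the utilitarian parameter $\omega$, agent $i$ minimizes
$$\Phi_i(\theta,\omega)=-\mathcal J_i(\theta)+\frac{\lambda_u}{2}\|\theta-\omega\|^2+\frac{\lambda_e}{2}\|\theta-\bar\omega\|^2 .$$
This is the negative of Eq. (5) of Dong et al. (2025). Let $\hat\theta_i(\omega)$ be the minimizer, which exists and is unique under the conditions below. Define
$$F_i(\omega)=\min_\theta\Phi_i(\theta,\omega),\qquad F=\operatorname{avg}_iF_i,\qquad m(\omega)=\operatorname{avg}_i\hat\theta_i(\omega).$$
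Up to sign, $F_i$ is the function whose gradient appears in their Eq. (12). We use costs so that $F(\omega_0)-F(\omega_T)$ measures progress, as it does in the FPF theorem.

### Flexible-Participation Federation

Fix $\omega_0$ and rates $\alpha,\eta>0$. In round $t$, each agent computes an approximation $\tilde\theta_{i,t}$ of $\hat\theta_i(\omega_t)$. Each member of a set $S_t$ of $N_p\ge1$ agents uploads $\omega_t-\alpha\lambda_u(\omega_t-\tilde\theta_{i,t})$. The federation mixes the mean upload into $\omega_t$ with weight $\eta$. These steps, Eqs. (10) and (11) of Dong et al. (2025), give
$$\omega_{t+1}=(1-\rho)\,\omega_t+\frac{\rho}{N_p}\sum_{i\in S_t}\tilde\theta_{i,t},\qquad\rho:=\alpha\eta\lambda_u.\tag{2}$$

Unless stated otherwise, $S_t$ is a uniform $N_p$-subset, independent of the past and of the current local solutions. This is the sampling model behind the factor
$$s:=\frac{N/N_p-1}{N-1}\in[0,1]$$
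in the FPF theorem.

The local accuracy $\delta$ is any finite number such that
$$\operatorname{avg}_i\mathbb E\|\tilde\theta_{i,t}-\hat\theta_i(\omega_t)\|^2\le\delta^2\qquad(0\le t<T).\tag{3}$$
Dong et al. define $\delta$ in an appendix that was not available to us. We give it the meaning it has in Lemma 1 of Dinh, Tran, and Nguyen (2020), and prove the theorem for every value satisfying (3). Proposition 1 derives an explicit value.

## Theoretical Analysis

The three assumptions are those of the FPF theorem. The second serves only to evaluate $\delta$.

**Assumption 1** (Smoothness). *Each $\nabla\mathcal J_i$ is $L$-Lipschitz.*

**Assumption 2** (Sampling noise). *For each $\theta$, the sample gradient $\nabla\mathcal J_i(\theta;\zeta)$ is unbiased and has variance at most $\iota^2$.*

**Assumption 3** (Diversity). *For each $\theta$, $\operatorname{avg}_i\|\nabla\mathcal J_i(\theta)-\operatorname{avg}_j\nabla\mathcal J_j(\theta)\|^2\le\sigma^2$.*

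Let $\tau$ be uniform on $\{0,\dots,T-1\}$ and independent of the run. Put
$$\mu=\lambda_u+\lambda_e-L,\qquad V=2\delta^2+\frac{2\sigma^2}{\mu^2},\qquad\Delta_F=F(\omega_0)-\mathbb EF(\omega_T).$$

**Theorem 1.** *Suppose Assumptions 1 and 3 hold, $\mu>0$ and $\rho\le1$. Then iteration (2), with uniform sampling and accuracy (3), satisfies*
$$\text{(a)}\quad\mathbb E\|\nabla F(\omega_\tau)\|^2\le\frac{2\Delta_F}{\alpha\eta T}+\lambda_u^2(\delta^2+\rho sV),$$
$$\text{(b)}\quad\operatorname{avg}_i\mathbb E\|\tilde\theta_{i,t}-\omega_t\|^2\le\frac{2}{\lambda_u^2}\mathbb E\|\nabla F(\omega_t)\|^2+V\qquad(0\le t<T).$$

**Corollary 1** (The FPF theorem). *Let $\ell=\lambda_e+L$, $D=\lambda_u^2-8\ell^2$ and $\kappa=\alpha\eta(\lambda_u+\ell)$. In Theorem 1, replace the conditions on $\mu$ and $\rho$ by*
$$\lambda_u>2\sqrt2\,\ell,\qquad c:=1-3\kappa\Big(s\cdot\frac{8\ell^2}{D}+1\Big)>0.$$
*Then*
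$$\text{(a)}\quad\mathbb E\|\nabla F(\omega_\tau)\|^2\le\frac{\Delta_F}{\frac{\alpha\eta}{2}c}\cdot\frac1T+\frac{1+3\kappa\big(s\cdot\frac2D\cdot\frac{\sigma^2}{\delta^2}+1\big)}{c}\,\lambda_u^2\delta^2,$$
$$\text{(b)}\quad\operatorname{avg}_i\mathbb E\|\tilde\theta_{i,t}-\omega_t\|^2\le\frac{2}{\lambda_u^2}\mathbb E\|\nabla F(\omega_t)\|^2+2\delta^2+\frac{4\sigma^2}{D}.$$
*When $\delta=0$, the last term of (a) is read after multiplying out.*

The proofs are in Appendices 1 and 2. Corollary 1 has the parameter conditions and the expressions of the FPF theorem, with explicit constants in place of $\mathcal O(\cdot)$. Its time index in (a) is understood as uniformly random, as in pFedMe.

Discounted returns in a finite game are bounded, so $F$ is then bounded below and the first term of (a) is $\mathcal O(1/T)$. The term $\rho sV$ is the cost of partial participation. It vanishes when every agent takes part. Part (b), averaged over $t$, transfers the rate to the individual policies.

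We next evaluate $\delta$. Suppose each agent draws a fresh batch of $b$ independent samples and replaces $\mathcal J_i$ by its batch average, which turns $\Phi_i$ into $\tilde\Phi_i$. It stops when $\|\nabla_\theta\tilde\Phi_i(\tilde\theta_{i,t},\omega_t)\|^2\le\nu$. Let $\xi_i=\nabla_\theta\tilde\Phi_i-\nabla_\theta\Phi_i$ be the batch noise. Assumption 2 gives $\mathbb E\|\xi_i(\theta)\|^2\le\iota^2/b$ for any $\theta$ chosen before the batch.

**Proposition 1.** *Let Assumptions 1 and 2 hold and $\mu>0$. Suppose that either (i) the noise bound $\iota^2/b$ also holds at the returned point $\tilde\theta_{i,t}$, or (ii) Assumption 1 also holds for the sample objectives. Then (3) holds with*
$$\delta^2=\frac{2}{\mu^2}\Big(\nu+\frac{\iota^2}{b}\Big).$$

This is the value in Lemma 1 of pFedMe, with the present modulus $\mu$. A condition such as (i) or (ii) is needed because the returned point depends on the batch (Appendix 4). Theorem 1 and Corollary 1 use only (3).

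Participation in FPF is meant to be voluntary, so a bound without random sampling is also useful.

**Proposition 2.** *In Theorem 1, let the $N_p$-subsets $S_t$ be chosen by any rule. Then (b) still holds, and (a) holds with its last term replaced by $\lambda_u^2VN/N_p$.*

Both propositions are proved in Appendix 3.

## Conclusion

For the FPF aggregation iteration, convergence rests on two facts. The local optima have bounded spread, and a step toward their mean lowers the federated cost. These facts give both published bounds under weaker parameter conditions. A guarantee for joint training of the utilitarian and egalitarian models would need assumptions on the server's objectives, and is left for future work.

## References

Ajalloeian, A.; and Stich, S. U. 2020. On the convergence of SGD with biased gradients. *arXiv:2008.00051*.

Bousquet, O.; and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research*, 2: 499–526.

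Cochran, W. G. 1977. *Sampling Techniques*. Wiley, third edition.

Davis, D.; and Drusvyatskiy, D. 2019. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 29(1): 207–239.

Dinh, C. T.; Tran, N. H.; and Nguyen, T. D. 2020. Personalized federated learning with Moreau envelopes. In *Advances in Neural Information Processing Systems (NeurIPS)*. arXiv:2006.08848.

Dong, S.; Li, C.; Yang, S.; Cao, H.; Yang, W.; and Gao, Y. 2025. Beyond mandatory federations: Balancing egoism, utilitarianism and egalitarianism in mixed-motive games. In *AAAI Conference on Artificial Intelligence (AAAI)*. doi:10.1609/aaai.v39i15.33794.

Mishchenko, K.; Hanzely, S.; and Richtárik, P. 2023. Convergence of first-order algorithms for meta-learning with Moreau envelopes. *arXiv:2301.06806*.

Toghani, M. T.; Lee, S.; and Uribe, C. A. 2022. PersA-FL: Personalized asynchronous federated learning. *arXiv:2210.01176*.

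Yuan, X.-T.; and Li, P. 2022. On convergence of FedProx: Local dissimilarity invariant bounds, non-smoothness and beyond. *arXiv:2206.05187*.

## Appendix 1: Lemmas

Assume $\mu>0$. By Assumption 1, each $\Phi_i(\cdot,\omega)$ is $\mu$-strongly convex, and so is their average. Thus all these functions have unique minimizers, and for every $\theta$,
$$\mu\|\theta-\hat\theta_i\|\le\|\nabla_\theta\Phi_i(\theta,\omega)\|,\qquad\Phi_i(\theta,\omega)\ge F_i(\omega)+\frac\mu2\|\theta-\hat\theta_i\|^2.\tag{4}$$
Here and below, $\hat\theta_i$ and $m$ are evaluated at $\omega$.

**Lemma 1** (Spread). *For every $\omega$, $\operatorname{Var}(\hat\theta)\le\sigma^2/\mu^2$.*

*Proof.* Let $\theta^\circ$ minimize $\operatorname{avg}_j\Phi_j(\cdot,\omega)$. The gradients $\nabla_\theta\Phi_j(\theta^\circ,\omega)$ average to zero, and the penalty terms are common to all agents. Hence
$$\nabla_\theta\Phi_i(\theta^\circ,\omega)=\operatorname{avg}_j\nabla\mathcal J_j(\theta^\circ)-\nabla\mathcal J_i(\theta^\circ).$$
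By (1), (4) and Assumption 3, $\operatorname{Var}(\hat\theta)\le\operatorname{avg}_i\|\hat\theta_i-\theta^\circ\|^2\le\sigma^2/\mu^2$. ∎

Equality holds for $\mathcal J_i(\theta)=\frac L2\|\theta\|^2+\langle a_i,\theta\rangle$ with $\operatorname{Var}(a)=\sigma^2$.

**Lemma 2** (Descent). *We have $\nabla F(\omega)=\lambda_u(\omega-m)$ and, for every $\omega'$,*
$$F(\omega')-F(\omega)\le\frac{\lambda_u}{2}\big(\|\omega'-m\|^2-\|\omega-m\|^2\big).\tag{5}$$

*Proof.* Put $v=\omega'-\omega$ and $Q_i=\frac{\lambda_u}{2}(\|\omega'-\hat\theta_i\|^2-\|\omega-\hat\theta_i\|^2)$. Expanding the squares gives
$$\Phi_i(\theta,\omega')=\Phi_i(\theta,\omega)+Q_i-\lambda_u\langle\theta-\hat\theta_i,v\rangle .$$
For an upper bound on $F_i(\omega')$, take $\theta=\hat\theta_i$. For a lower bound, insert the second inequality of (4) and minimize over $\theta$. This yields
$$Q_i-\frac{\lambda_u^2}{2\mu}\|v\|^2\le F_i(\omega')-F_i(\omega)\le Q_i.\tag{6}$$
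By (1), $\operatorname{avg}_iQ_i$ is the right side of (5). It also equals $\lambda_u\langle\omega-m,v\rangle+\frac{\lambda_u}{2}\|v\|^2$. Averaging (6) therefore proves both claims. ∎

We also use the variance of a sample mean (Cochran 1977). For a uniform $N_p$-subset $S$,
$$\mathbb E\Big\|\frac1{N_p}\sum_{i\in S}x_i-\bar x\Big\|^2=s\operatorname{Var}(x).\tag{7}$$
To check this, take $\bar x=0$, so that $\sum_{i\ne j}\langle x_i,x_j\rangle=-\sum_i\|x_i\|^2$. An index lies in $S$ with probability $p=N_p/N$, and a pair with probability $q=p(N_p-1)/(N-1)$. The left side is $(p-q)N_p^{-2}\sum_i\|x_i\|^2$, which equals the right side.

## Appendix 2: Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* All expectations are finite. Indeed, $\hat\theta_i$ grows at most linearly by (4), so (2) and (3) make each $\omega_t$ square-integrable, and $F$ grows at most quadratically by (6).

Fix a round $t$. Write $\omega=\omega_t$, $\tilde\theta_i=\tilde\theta_{i,t}$ and $\tilde m=\operatorname{avg}_i\tilde\theta_i$. By (3), Lemma 1 and $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$,
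$$\mathbb E\|\tilde m-m\|^2\le\delta^2,\qquad\mathbb E\operatorname{Var}(\tilde\theta)\le\mathbb E\operatorname{avg}_i\|\tilde\theta_i-m\|^2\le V.\tag{8}$$

(a) Condition on the past and on the current local solutions. By (2) and (7), $\omega_{t+1}$ has mean $(1-\rho)\omega+\rho\tilde m$ and variance $\rho^2s\operatorname{Var}(\tilde\theta)$. Since $0<\rho\le1$, convexity of the squared norm and (8) give
$$\mathbb E\|\omega_{t+1}-m\|^2\le(1-\rho)\,\mathbb E\|\omega-m\|^2+\rho\delta^2+\rho^2sV.\tag{9}$$
Insert this into (5) and multiply by $2\lambda_u/\rho=2/(\alpha\eta)$. As $\nabla F(\omega)=\lambda_u(\omega-m)$, we obtain
$$\mathbb E\|\nabla F(\omega_t)\|^2\le\frac{2}{\alpha\eta}\mathbb E\big[F(\omega_t)-F(\omega_{t+1})\big]+\lambda_u^2(\delta^2+\rho sV).\tag{10}$$
Averaging over $t<T$ proves (a).

(b) By (3) and (1),
$$\operatorname{avg}_i\mathbb E\|\tilde\theta_i-\omega\|^2\le2\delta^2+2\,\mathbb E\operatorname{Var}(\hat\theta)+2\,\mathbb E\|m-\omega\|^2.$$
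Lemmas 1 and 2 turn this into (b). ∎

*Proof of Corollary 1.* The hypotheses give $\mu\ge\lambda_u-\ell>0$ and $\rho\le\kappa<1/3$, so Theorem 1 applies. Moreover,
$$2\mu^2-D\ge2(\lambda_u-\ell)^2-D=(\lambda_u-2\ell)^2+6\ell^2\ge0.$$
Hence $V\le2\delta^2+4\sigma^2/D$, which proves (b). Since $s\le1$, we also have
$$\delta^2+\rho sV\le(1+3\kappa)\delta^2+6\kappa s\sigma^2/D.$$
Substitute this into Theorem 1(a). The resulting upper bound is nonnegative, because it bounds a squared norm. Dividing it by $c\in(0,1]$ can only enlarge it, and gives (a). ∎

## Appendix 3: Proofs of the Propositions

*Proof of Proposition 1.* Suppress $t$ and $\omega_t$. In case (i), the first inequality of (4) gives
$$\mu\|\tilde\theta_i-\hat\theta_i\|\le\sqrt\nu+\|\xi_i(\tilde\theta_i)\|.$$
In case (ii), $\tilde\Phi_i$ is $\mu$-strongly convex, so
$$\mu\|\tilde\theta_i-\hat\theta_i\|\le\|\nabla\tilde\Phi_i(\tilde\theta_i)-\nabla\tilde\Phi_i(\hat\theta_i)\|\le\sqrt\nu+\|\xi_i(\hat\theta_i)\|,$$
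and $\hat\theta_i$ is determined before the batch is drawn. In either case, square and take expectations. ∎

*Proof of Proposition 2.* The proofs of (8) and of part (b) do not use the sampling rule. For any $S_t$, convexity gives
$$\|\omega_{t+1}-m\|^2\le(1-\rho)\|\omega_t-m\|^2+\rho\,\frac N{N_p}\operatorname{avg}_i\|\tilde\theta_{i,t}-m\|^2.$$
Take expectations, apply (8), and use the result in place of (9). ∎

## Appendix 4: Scope of the Statement

The following one-dimensional examples explain the conventions used above.

**Server-Side Training.** Algorithm 1 of Dong et al. (2025) has an optional block that trains $\omega$ and $\bar\omega$ on further objectives. Assumptions 1–3 do not constrain those objectives, and they do not imply part (a) when the block is run.

Take $N=N_p=2$, $\lambda_e=0$, $\mathcal J_i(\theta)=\theta$ and exact local solutions, so that $\sigma=\delta=0$. Let the server's objective be $\mathcal J^{\rm uti}(\omega)=-\omega^2/2$, and let $h=\alpha\eta$ be small. Aggregation followed by the server's gradient step gives
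$$\omega_{t+1}=(1-h)(\omega_t+h)\longrightarrow1-h.$$
The right side of (a) tends to zero, whereas $|\nabla F|\equiv1$. Replacing $F$ by the server objective in their Eq. (6) does not help, since its gradient $1-\omega_t$ tends to $h\ne0$.

Our one-round estimates do hold for whatever $\omega_t$ and $\bar\omega$ are current. Thus (b) survives any server updates that keep the iterates square-integrable. By (10), so does (a), if $\Delta_F$ is replaced by the total expected decrease achieved in the aggregation steps.

**A Fixed Participating Set.** Take $N=2$, $\lambda_e=0$, $\mathcal J_1(\theta)=-\frac12(\theta-1)^2$, $\mathcal J_2(\theta)=-\frac12(\theta+1)^2$ and exact local solutions. If $S_t=\{1\}$ in every round, then $\omega_t\to1$ and $\nabla F(\omega_t)\to\lambda_u/(1+\lambda_u)$ for every $\rho\in(0,1]$. The residual in Corollary 1(a), however, tends to zero with $\alpha\eta$. That bound therefore cannot hold for arbitrary sets, for which Proposition 2 is the substitute.

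**The Stopping Rule.** Take $\mathcal J_i=0$, $\omega=\bar\omega=0$, $b=1$ and $\Lambda=\lambda_u+\lambda_e$. Let $\chi_1,\dots,\chi_K$ be smooth bumps of height one with disjoint supports in $[R,2R]$. Let the sample gradient be $\pm\Lambda\theta\chi_k(\theta)$, with uniform sign and uniform $k$. It is unbiased with variance at most $4\Lambda^2R^2/K$, which is below any given $\iota^2>0$ for large $K$.

With probability $1/2$, the peak of $\chi_k$ passes the stopping test with zero residual, although it lies at distance at least $R$ from $\hat\theta_i=0$. As $R$ is arbitrary, the stopping test and Assumptions 1–3 alone do not bound the local error. This is why Proposition 1 includes condition (i) or (ii).
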